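# Polynomial-Time Recovery of Sparse Vectors from the Minimum Number of Modulo Measurements, with Gross Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Prasanna, Sriram and Murthy proved that $2s+1$ modulo measurements are necessary and sufficient to identify all $s$-sparse vectors in $\mathbb R^N$, $N>2s$. Their proof uses a generic matrix and gives no efficient decoder. We attain this count with an explicit matrix and a deterministic polynomial-time decoder. With $2s+2t+1$ measurements, again the minimum, the decoder also corrects $t$ arbitrarily corrupted measurements. The matrix does not depend on the signal amplitude. The decoder is given an amplitude bound $R$ and needs $O(m^2\log(N+m)+m\log R)$ accurate bits of each uncorrupted measurement, where $m$ is the number of measurements. Its running time is polynomial in $m$, $\log N$ and the precision. For $s+t<m\le 2s+2t$, the same construction recovers, as the precision increases, all signal and error pairs outside a set of Hausdorff dimension $2s+2t-m$. No matrix and decoder achieve a smaller dimension. For $t=0$ and $m=2s+1$, the decoder tolerates noise of order $R^{-2s}$, and this exponent is optimal.**

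***Index Terms*—Modulo compressed sensing, error correction, lattice reduction.**

## I. Introduction

A self-reset analog to digital converter avoids saturation by recording its input modulo a fixed period. The unlimited sampling framework shows that band-limited signals can be recovered after this folding [1]. In modulo compressed sensing (modulo-CS), the folded quantities are linear measurements of a sparse vector. Recovery algorithms have been proposed for measurements that span two periods [2] and for signals with a Bernoulli-Gaussian prior [3].

The closest work to ours is that of Prasanna, Sriram and Murthy [4]. They showed that identifying all $s$-sparse vectors requires $2s+1$ modulo measurements, and that almost every matrix with this many rows suffices. The result concerns exact data, and its decoder searches over supports and integer vectors. They also proposed a mixed integer linear program, without a bound on its running time or sample complexity.

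Later work treats identifiability for Fourier matrices [5] and the stability of random folded measurements on the unit ball [6]. Guo and Xia [7] recover dense vectors in a prescribed cube from $N+1$ modulo measurements, using a matrix designed for that cube. Song, Zadik and Bruna [8] use lattice reduction to recover a dense vector from $N+1$ periodic Gaussian measurements with exponentially small noise; see also [9]. Outliers in folded band-limited signals are considered in [10]. Without folding, $2s+2t$ measurements suffice in the presence of $t$ gross errors [11], and $s+1$ error-free measurements suffice for almost every signal [12]. We know of no earlier polynomial-time decoder that attains the count in [4] for all sparse signals with a matrix independent of the amplitude.

Our results concern one explicit family of matrices, defined in (2). The lower bounds hold for all matrices and assume $N\ge 2s$.

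1) We recover every $s$-sparse vector in deterministic polynomial time from $2s+2t+1$ high-precision modulo measurements, of which any $t$ may be corrupted. The decoder needs a bound on the amplitude. No smaller number of measurements suffices. The case $t=0$ is an explicit, efficient and noise-tolerant form of the main theorem of [4].
2) We determine what is possible below this threshold. For $s+t<m\le 2s+2t$, the smallest Hausdorff dimension of the set of signal and error pairs on which a decoder fails is exactly $2s+2t-m$.
3) We show that each random nonzero value saves one measurement. If $d$ of the nonzero signal or error values are independent with bounded densities, then $2s+2t+1-d$ high-precision measurements suffice in polynomial time with high probability. The other values may be adversarial.
4) For $t=0$, we show that our noise tolerance has the optimal exponent in the amplitude in two cases: $m=2s+1$ with arbitrary signals, and $m=s+1$ with uniformly distributed signals.

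The decoder uses a locator polynomial, as in Prony's method and the Welch-Berlekamp algorithm [13]. Treating a product of integer unknowns as a new unknown follows Chinese remainder decoding [14], and we solve the resulting equations with the LLL algorithm [15]. Our rank condition is an analogue of those for interleaved Reed-Solomon codes [16] and jointly sparse signals [17]. Algebraic numbers were used in sensing matrices for integer signals in [18]. The new step is a key equation that is linear in the locator and the folding integers together. Irrational row gains ensure that *every* short nonzero solution of this equation reveals the signal.

*Notation:* Vectors and matrices are set in bold, $[N]=\{1,\dots,N\}$, and $[\![y]\!]=y-\lfloor y\rfloor$ acts entrywise. A vector is $s$-sparse if it has at most $s$ nonzero entries. For a polynomial $g$, $\|g\|_1$ is the sum of the absolute values of its coefficients. For a finite set $\mathcal Q\subset\mathbb Z$, we write $g_{\mathcal Q}(X)=\prod_{q\in\mathcal Q}(X-q)$. Dimension means Hausdorff dimension.

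## II. Modulo Compressed Sensing with Gross Errors

Let $1\le s\le N$ and $0\le t\le m$, and put $k=s+t$. A pair $(\boldsymbol x,\boldsymbol e)\in\mathbb R^N\times\mathbb R^m$ is *admissible* if $\boldsymbol x$ is $s$-sparse and $\boldsymbol e$ is $t$-sparse. Its measurements are

$$\boldsymbol z=[\![\boldsymbol A\boldsymbol x+\boldsymbol e]\!],\qquad \boldsymbol A\in\mathbb R^{m\times N}.\tag{1}$$

The setting of [4] is $t=0$. A pair is *identifiable* if all admissible pairs with the same measurements have the same signal $\boldsymbol x$. A *decoder* is any map from measurements to signals. Its *failure set* consists of the admissible pairs for which it does not return $\boldsymbol x$.

*Measurement matrix:* Except in the lower bounds, we assume $m\ge k+1$ and use

$$A_{jn}=\frac{1}{\omega_j\,(j+n)},\qquad \omega_j=2^{(j-1)/m},\qquad j\in[m],\ n\in[N].\tag{2}$$

Since $X^m-2$ is irreducible over $\mathbb Q$, the numbers $\omega_1,\dots,\omega_m\in[1,2)$ are linearly independent over $\mathbb Q$.

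*Nodes and weights:* We attach the node $-n$ to the entry $x_n$ and the node $j$ to the entry $e_j$. Define

$$c_j=(-1)^{j-1}\binom{m-1}{j-1},\qquad \gamma_n=\frac{(m-1)!}{\prod_{j=1}^m(j+n)}.$$

The *weights* of a pair are $\xi_{-n}=\gamma_nx_n$ and $\xi_j=c_j\omega_je_j$. Let $\mathcal P$ be the set of nodes with nonzero weight, so that $|\mathcal P|\le k$.

A set $\mathcal B\subseteq\mathcal P$ is *independent* if the numbers $\xi_p$, $p\in\mathcal B$, together with $\omega_1,\dots,\omega_m$, are linearly independent over $\mathbb Q$. The empty set is always independent. The *rank* of the pair is the largest size of an independent set.

## III. Identifiability

The following identity places signal entries and gross errors on the same footing.

**Lemma 1** (Weighted differences)**.** *For the matrix (2) and every polynomial $g$ of degree at most $m-1$,*

$$\sum_{j=1}^m c_j\omega_j\,g(j)\,(\boldsymbol A\boldsymbol x+\boldsymbol e)_j=\sum_{p}\xi_p\,g(p).\tag{3}$$

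*Proof.* The terms in $\boldsymbol e$ agree by definition. For the terms in $\boldsymbol x$, write $g(X)/(X+n)$ as $g(-n)/(X+n)$ plus a polynomial of degree at most $m-2$. The coefficients $c_j$ form a difference of order $m-1$, so they annihilate that polynomial. Finally,

$$\sum_j\frac{c_j}{j+n}=\int_0^1y^n(1-y)^{m-1}\,dy=\gamma_n.\qquad\square$$

We first give a lower bound. It extends the necessary condition in [4] to gross errors, and it bounds the size of the failure set.

**Proposition 1** (Necessity)**.** *Let $N\ge2s$ and $m\le2k$. For every $\boldsymbol A\in\mathbb R^{m\times N}$ and every decoder, the failure set is nonempty and has dimension at least $\min\{k,2k-m\}$.*

*Proof.* Choose disjoint sets $\mathcal S,\mathcal S'\subseteq[N]$ of size $s$. Choose $\mathcal T,\mathcal T'\subseteq[m]$ of size $t$ that are disjoint if $2t\le m$ and cover $[m]$ otherwise. Let $V$ and $V'$ be the $k$-dimensional spaces of pairs supported on $(\mathcal S,\mathcal T)$ and $(\mathcal S',\mathcal T')$. Denote the failure set by $\mathcal F$.

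Suppose that a nonzero pair $(\boldsymbol x_0,\boldsymbol e_0)$ in $V$ satisfies $\boldsymbol A\boldsymbol x_0+\boldsymbol e_0=\boldsymbol 0$. Then $\boldsymbol x_0\ne\boldsymbol 0$, so adding this pair changes the signal but not the measurements. Hence $V$ is covered by $\mathcal F$ and a translate of $\mathcal F$, and $\dim\mathcal F\ge k$. The same holds for $V'$, so we may assume that neither space contains such a pair.

Let $W\subseteq V\times V'$ be the kernel of the linear map

$$L(\boldsymbol x,\boldsymbol e,\boldsymbol x',\boldsymbol e')=\boldsymbol A\boldsymbol x+\boldsymbol e-\boldsymbol A\boldsymbol x'-\boldsymbol e'.$$

Then $\dim W\ge2k-m$. By our assumption, the projections of $W$ to $V$ and to $V'$ are injective.

Suppose $W\ne\{0\}$, and let $W_0\subseteq W$ be the subspace on which $\boldsymbol x=\boldsymbol x'$, or equivalently $\boldsymbol x=\boldsymbol x'=\boldsymbol 0$. If $\mathcal T$ and $\mathcal T'$ are disjoint, then $W_0=\{0\}$. If they cover $[m]$, then every choice of $\boldsymbol x,\boldsymbol x'$ extends to an element of $W$. In both cases $W_0$ is a proper subspace. Each element of $W\setminus W_0$ has at least one of its two projections in $\mathcal F$. Thus $\dim\mathcal F\ge\dim W\ge 2k-m$.

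If $W=\{0\}$, then $m=2k$ and $L$ is bijective. Its image contains a standard basis vector whose nonzero entry lies outside $\mathcal T\cup\mathcal T'$. The two corresponding pairs have equal measurements and different signals, so $\mathcal F$ is nonempty. $\square$

The proof also applies when signals are restricted by a fixed, sufficiently large amplitude bound known to the decoder. We now show that the matrix (2) meets this lower bound for every $m\ge k+1$.

**Theorem 1** (Sufficiency)**.** *Let $m\ge k+1$. For the matrix (2), an admissible pair of rank $d$ is identifiable whenever*

$$m\ge 2k+1-d.\tag{4}$$

*In particular, all admissible pairs are identifiable if $m\ge 2k+1$. If $m\le2k$, the pairs that violate (4) lie in a countable union of affine subspaces of dimension at most $2k-m$.*

*Proof.* Let $\mathcal B$ be an independent set of size $d$. Let $(\boldsymbol x',\boldsymbol e')$ be an admissible pair with the same measurements, with weights $\xi'_p$ supported on $\mathcal P'$. Then $\boldsymbol v=\boldsymbol A\boldsymbol x+\boldsymbol e-\boldsymbol A\boldsymbol x'-\boldsymbol e'$ is an integer vector. Lemma 1 gives

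$$\sum_p(\xi_p-\xi'_p)\,g(p)=\sum_jc_j\omega_j\,g(j)\,v_j,\qquad \deg g\le m-1.\tag{5}$$

Put $\mathcal Q=(\mathcal P\setminus\mathcal B)\cup\mathcal P'$. Since $|\mathcal Q|\le2k-d\le m-1$, we may take $g=g_{\mathcal Q}$. Then (5) becomes

$$\sum_{p\in\mathcal B}g_{\mathcal Q}(p)\,\xi_p=\sum_jc_j\,g_{\mathcal Q}(j)\,v_j\,\omega_j.$$

The coefficients of $\xi_p$ and $\omega_j$ are integers, so independence forces all of them to vanish. Hence $\mathcal B\subseteq\mathcal Q$, which gives $\mathcal P\cup\mathcal P'=\mathcal Q$. Also, $v_j=0$ for $j\notin\mathcal Q$.

For $-n\in\mathcal Q$, take $g=g_{\mathcal Q\setminus\{-n\}}$ in (5). The right side vanishes, and only the term $p=-n$ remains on the left. Thus $x_n=x'_n$. For $-n\notin\mathcal Q$, both entries are zero. This proves identifiability.

If (4) fails, a largest independent set $\mathcal B$ has at most $2k-m$ elements. Every other weight is a rational linear combination of the weights in $\mathcal B$ and of $\omega_1,\dots,\omega_m$. Fixing $\mathcal B$ and these rational coefficients confines the pair to an affine subspace of dimension $|\mathcal B|$. There are countably many such choices. $\square$

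*Remark 1:* Take $t=0$. Then $2s+1$ measurements identify all $s$-sparse signals, $2s$ identify all but countably many, and $s+1$ identify almost every signal on each support of size $s$.

*Remark 2:* The existence of some matrix with $2s+2t+1$ rows that corrects $t$ errors follows from [4], applied to every set of $2s+1$ rows. That argument gives neither an efficient decoder nor the rank condition (4).

## IV. Lattice Relaxation

The $\ell_1$ relaxation in [4] cannot recover all sparse signals if $\boldsymbol A$ has rank $m$. Indeed, by Dirichlet's theorem [19], positive integer multiples of the first column come arbitrarily close to $\mathbb Z^m$. Some 1-sparse vector of $\ell_1$ norm at least one therefore has the same measurements as a vector of $\ell_1$ norm less than one. We relax the problem to a short vector problem instead.

We now allow noise in all measurements. The pair $(\boldsymbol x,\boldsymbol e)$ is admissible, and

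$$\boldsymbol z=[\![\boldsymbol A\boldsymbol x+\boldsymbol e+\boldsymbol\eta]\!],\qquad \|\boldsymbol x\|_\infty\le R,\qquad \|\boldsymbol\eta\|_\infty\le\epsilon.\tag{6}$$

The decoder knows $k$, the positive integer $R$, and $\epsilon\le1$, which is a power of two. The entries of $\boldsymbol z$ are rational with $O(1+\log(1/\epsilon))$ bits, and rounding errors are included in $\boldsymbol\eta$. Replacing $\boldsymbol e$ by $[\![\boldsymbol e]\!]$ changes neither $\boldsymbol z$ nor the rank, so we assume $\boldsymbol e\in[0,1)^m$. Put

$$M=N+m,\qquad H=(2M)^m.$$

Here $m\ge2$ and $M\ge m+1$. We use the following elementary bounds.

- If $\deg g\le m-1$, then $|g(p)|\le M^{m-1}\|g\|_1$ at every node $p$.
- If $\mathcal Q$ is a set of at most $m-1$ nodes, then $\|g_{\mathcal Q}\|_1\le M^{m-1}$ and $|g_{\mathcal Q}(p)|\le M^{m-1}$ at every node $p$.
- We have $|c_j|\ge1$, $\sum_j|c_j|=2^{m-1}$ and $\gamma_n\ge1/H$.
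- The integer vector $\boldsymbol v=\boldsymbol A\boldsymbol x+\boldsymbol e+\boldsymbol\eta-\boldsymbol z$ satisfies $\|\boldsymbol v\|_\infty\le sR/2+2\le MR$.

### A. The Key Equation

The unknowns are a polynomial $\Lambda\in\mathbb Z[X]$ of degree at most $k$, with coefficient vector $\boldsymbol\lambda\in\mathbb Z^{k+1}$, and a vector $\boldsymbol u\in\mathbb Z^m$. The intended solution has $\Lambda=g_{\mathcal P}$ and $u_j=\Lambda(j)v_j$.

Choose rationals $\tilde\omega_j$ with $O(1+\log(R/\epsilon))$ bits such that $|\tilde\omega_j-\omega_j|\le\epsilon/R$. Define

$$\Phi_l=\sum_{j=1}^mc_j\tilde\omega_j\,j^l\big(\Lambda(j)z_j+u_j\big),\qquad 0\le l\le m-k-1.$$

The key equation asks that all $\Phi_l$ be small. These forms are linear in $(\boldsymbol\lambda,\boldsymbol u)$, so the vectors

$$\big(\boldsymbol\lambda,\ \boldsymbol u/R,\ \Phi_0/\epsilon,\ \dots,\ \Phi_{m-k-1}/\epsilon\big)$$

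form a rational lattice $\mathcal L$ of rank $m+k+1\le2m$. The following quantity measures how far a set is from being dependent.

**Definition 1** (Margin)**.** *The margin of $\mathcal B\subseteq\mathcal P$ is*

$$\mu(\mathcal B)=\min\Big|\sum_{p\in\mathcal B}a_p\xi_p+\sum_{j=1}^mb_j\omega_j\Big|,$$

*where the minimum is over integer vectors $(\boldsymbol a,\boldsymbol b)\ne\boldsymbol 0$ with $|a_p|\le H^6$ and $|b_j|\le H^6R$.*

Since $\omega_1=1$, the margin is at most one. It is positive for every independent set.

**Lemma 2** (Short vectors)**.** *The lattice $\mathcal L$ contains a nonzero vector of Euclidean norm at most $M^mH^2$. Suppose further that some $\mathcal B\subseteq\mathcal P$ satisfies*

$$|\mathcal B|\ge2k+1-m,\qquad H^6\epsilon<\mu(\mathcal B).\tag{7}$$

*Then every nonzero vector of $\mathcal L$ of norm at most $H^3$ has $\Lambda\ne0$. Moreover, with $r_j=u_j-\Lambda(j)v_j$,*

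$$|\Lambda(-n)\,x_n|\le H^7\epsilon,\qquad|\Lambda(j)e_j+r_j|\le H^6\epsilon\tag{8}$$

*for all $n\in[N]$ and $j\in[m]$.*

*Proof.* For $\deg g\le m-k-1$, define

$$\Psi(g)=\sum_jc_j\omega_j\,g(j)\big(\Lambda(j)(z_j-\eta_j)+u_j\big).$$

We have $\boldsymbol z-\boldsymbol\eta=\boldsymbol A\boldsymbol x+\boldsymbol e-\boldsymbol v$. Applying Lemma 1 to $g\Lambda$ gives

$$\Psi(g)=\sum_p\xi_p\,g(p)\Lambda(p)+\sum_jc_j\omega_j\,g(j)\,r_j.\tag{9}$$

If $\|\Lambda\|_1\le U$ and $\|\boldsymbol u\|_\infty\le UR$, then

$$\begin{aligned}|\Phi_l-\Psi(X^l)|&\le\sum_j|c_j|\,j^l\Big(\frac{\epsilon}{R}\,|\Lambda(j)z_j+u_j|+2\epsilon|\Lambda(j)|\Big)\\&\le2^{m+1}M^{2m-2}U\epsilon\le\frac{H^2U\epsilon}{M^2}.\end{aligned}\tag{10}$$

*Existence.* Take $\Lambda=g_{\mathcal P}$ and $u_j=\Lambda(j)v_j$. Then $\Psi=0$ by (9), and (10) applies with $U=M^m$. The resulting lattice vector is nonzero, and its $\ell_1$ norm is at most

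$$M^m\big(1+m+mH^2/M^2\big)\le M^mH^2.$$

*Size bounds.* Now take any nonzero lattice vector of norm at most $H^3$. It has $\|\Lambda\|_1\le MH^3$, $\|\boldsymbol u\|_\infty\le H^3R$ and $|\Phi_l|\le H^3\epsilon$. Using (10) with $U=MH^3$ and the elementary bounds, we obtain

$$|\Psi(X^l)|\le H^5\epsilon,\qquad|\Lambda(p)|\le H^4,\qquad|r_j|\le H^5R$$

for all $l$, all nodes $p$ and all $j$. By linearity,

$$|\Psi(g_{\mathcal Q'})|\le H^6\epsilon\tag{11}$$

for every set $\mathcal Q'$ of at most $m-k-1$ nodes.

*Exact relations.* Put $\mathcal Q=\mathcal P\setminus\mathcal B$. By (7), $|\mathcal Q|\le m-k-1$. Equation (9) gives

$$\Psi(g_{\mathcal Q})=\sum_{p\in\mathcal B}a_p\xi_p+\sum_jb_j\omega_j,$$

where $a_p=g_{\mathcal Q}(p)\Lambda(p)$ and $b_j=c_jg_{\mathcal Q}(j)r_j$. These are integers with $|a_p|\le H^6$ and $|b_j|\le H^6R$. By (11) and (7), the sum is smaller in absolute value than $\mu(\mathcal B)$. Hence all $a_p$ and $b_j$ vanish, and

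$$\Lambda(p)=0\quad(p\in\mathcal B),\qquad r_j=0\quad(j\notin\mathcal Q).\tag{12}$$

*Approximate relations.* Write (9) as $\Psi(g)=\sum_p\zeta_p\,g(p)$, where

$$\zeta_{-n}=\gamma_n\Lambda(-n)x_n,\qquad\zeta_j=c_j\omega_j\big(\Lambda(j)e_j+r_j\big).$$

By (12), $\zeta_p=0$ for $p\notin\mathcal Q$. For $p\in\mathcal Q$, it follows that $\Psi(g_{\mathcal Q\setminus\{p\}})=\zeta_p\,g_{\mathcal Q\setminus\{p\}}(p)$. The last factor is a nonzero integer, so (11) gives $|\zeta_p|\le H^6\epsilon$. This proves (8).

Finally, if $\Lambda=0$, then (8) gives $|u_j|\le H^6\epsilon<1$ for all $j$. The lattice vector would then be zero, a contradiction. $\square$

### B. Lattice Decoding Algorithm

We use two results of Lenstra, Lenstra and Lovász [15]. Given a basis of a rational lattice of rank $\ell$, the LLL algorithm finds a nonzero vector at most $2^{(\ell-1)/2}$ times as long as the shortest one. Also, integer polynomials can be factored over $\mathbb Q$. Both algorithms are deterministic and run in time polynomial in the input length.

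The decoder has three steps.

1) Apply the LLL algorithm to $\mathcal L$ to obtain $(\Lambda,\boldsymbol u)$. Stop if $\Lambda=0$.
2) Factor $\Lambda$ and set $\hat{\mathcal S}=\{n\in[N]:\Lambda(-n)=0\}$. Choose $\mathcal J\subseteq[m]$ with $|\mathcal J|=|\hat{\mathcal S}|$ on which $\Lambda$ does not vanish. This is possible because $\Lambda$ has at most $k<m$ roots.
3) Return the nonzero entries of the vector $\hat{\boldsymbol x}$, supported on $\hat{\mathcal S}$, that solves

$$\sum_{n\in\hat{\mathcal S}}\frac{\hat x_n}{j+n}=\tilde\omega_jw_j\quad(j\in\mathcal J),\qquad w_j=z_j+\frac{u_j}{\Lambda(j)}.\tag{13}$$

**Theorem 2** (Polynomial-time recovery)**.** *Let $m\ge k+1$ and let $\boldsymbol A$ be the matrix (2). The decoder runs in time polynomial in $m$, $\log N$, $\log R$ and $\log(1/\epsilon)$. Under (6), if some $\mathcal B\subseteq\mathcal P$ satisfies (7), then*

$$\|\hat{\boldsymbol x}-\boldsymbol x\|_\infty\le H^{10}\epsilon.$$

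*Proof.* The lattice basis has dimension $O(m)$ and entries of polynomial bit length. Steps 1 and 2 therefore take polynomial time. Step 3 solves a rational linear system of size at most $k$.

By Lemma 2, step 1 returns a vector of norm at most $2^mM^mH^2=H^3$. Thus $\Lambda\ne0$ and (8) holds. Nonzero values of $\Lambda$ at integers have absolute value at least one. Hence $|x_n|\le H^7\epsilon$ for $n\notin\hat{\mathcal S}$. For $j\in\mathcal J$, we have $|w_j|\le2H^3R$ and

$$|w_j-(\boldsymbol A\boldsymbol x)_j|=\Big|\eta_j+\frac{\Lambda(j)e_j+r_j}{\Lambda(j)}\Big|\le(H^6+1)\epsilon.$$

Put $y_n=\hat x_n-x_n$ and $\beta_j=\sum_{n\in\hat{\mathcal S}}y_n/(j+n)$. By (13),

$$\beta_j=(\tilde\omega_j-\omega_j)w_j+\omega_j\big(w_j-(\boldsymbol A\boldsymbol x)_j\big)+\sum_{n\notin\hat{\mathcal S}}\frac{x_n}{j+n}.$$

Therefore $|\beta_j|\le\big(2H^3+2H^6+2+sH^7/2\big)\epsilon\le H^8\epsilon$ for $j\in\mathcal J$.

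It remains to bound the inverse of the system. Let $\sigma=|\hat{\mathcal S}|$, which we may assume is positive, and define

$$D(X)=\prod_{n\in\hat{\mathcal S}}(X+n),\qquad P(X)=D(X)\sum_{n\in\hat{\mathcal S}}\frac{y_n}{X+n}.$$

The polynomial $P$ has degree less than $\sigma$, and $|P(j)|\le M^\sigma\|\boldsymbol\beta\|_\infty$ on $\mathcal J$. Lagrange interpolation at these distinct integers gives

$$|P(-n)|\le\sigma M^{2\sigma-1}\|\boldsymbol\beta\|_\infty\le H^2\|\boldsymbol\beta\|_\infty.$$

For $n\in\hat{\mathcal S}$, we have $P(-n)=y_nD'(-n)$ and $|D'(-n)|\ge1$. Hence $|y_n|\le H^2\|\boldsymbol\beta\|_\infty$. This inequality holds for arbitrary values $y_n$, so the matrix in (13) is invertible. It also gives the stated error bound. $\square$

A pair that satisfies (4) has an independent set of the size required in (7), and the margin of that set does not depend on $\epsilon$. The output therefore converges to $\boldsymbol x$ as $\epsilon\to0$. For $k<m\le 2k$, the decoder thus attains the dimension bound of Proposition 1. The next two corollaries give explicit precision requirements.

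**Corollary 1** (All signals and errors)**.** *Let $m\ge2s+2t+1$ and*

$$\epsilon\le H^{-7m}R^{-(m-1)}.\tag{14}$$

*Then $\|\hat{\boldsymbol x}-\boldsymbol x\|_\infty\le H^{10}\epsilon$ for every admissible pair and every noise vector in (6).*

*Proof.* We take $\mathcal B=\emptyset$ and use Liouville's norm argument [19]. For an integer vector $\boldsymbol b\ne\boldsymbol 0$, the number $\alpha=\sum_jb_j\omega_j$ is a nonzero algebraic integer in $\mathbb Q(2^{1/m})$. The product of its images under the $m$ complex embeddings is a nonzero integer. If $|b_j|\le H^6R$, each image has modulus at most $2mH^6R\le H^7R$. Hence

$$\mu(\emptyset)\ge(H^7R)^{-(m-1)}>H^6\epsilon,$$

and Theorem 2 applies. $\square$

Condition (14) corresponds to $O(m^2\log(N+m)+m\log R)$ accurate bits per measurement.

**Corollary 2** (Random values)**.** *Fix $d$ positions in $(\boldsymbol x,\boldsymbol e)$, where $1\le d\le k$. Suppose that the values there are independent, with densities bounded by $\rho$. The other entries and the noise may depend arbitrarily on these values, provided that the pair is admissible, $\boldsymbol e\in[0,1)^m$ and (6) holds. If $m\ge2k+1-d$ and (14) holds, then $\|\hat{\boldsymbol x}-\boldsymbol x\|_\infty\le H^{10}\epsilon$ except on an event of probability at most*

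$$\rho H^{14m}R^m\epsilon.$$

*Proof.* Let $\mathcal B$ consist of the nodes at the fixed positions. Their weights are independent, almost surely nonzero, and have densities at most $\rho H$. Consider a coefficient vector $(\boldsymbol a,\boldsymbol b)$ in Definition 1.

If $\boldsymbol a=\boldsymbol 0$, the linear form exceeds $H^6\epsilon$ in absolute value, by the proof of Corollary 1. If $a_p\ne0$, condition on the other weights in $\mathcal B$. The form then has absolute value at most $H^6\epsilon$ with probability at most $2\rho H^7\epsilon$.

Since $d\le m-1$, there are at most $(3H^6)^{2m-1}R^m$ coefficient vectors. By the union bound, (7) fails with probability at most

$$9^mH^{12m+1}\rho R^m\epsilon\le\rho H^{14m}R^m\epsilon.\qquad\square$$

*Remark 3:* Suppose that the random values have bounded densities. Then Corollary 2 uses $2s+t+1$ measurements for arbitrary signals with random error values, and $s+2t+1$ for random signal values with adversarial errors. If both are random, it uses $s+t+1$.

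*Remark 4:* Let $t=0$ and $m=s+1$, and let the entries of $\boldsymbol x$ on a fixed support of size $s$ be independent and uniform on $[-R,R]$. Then $\rho=1/(2R)$. For $0<\delta<1$, recovery succeeds with probability at least $1-\delta$ whenever $\epsilon\le\delta H^{-14m}R^{-s}$.

## V. Limits on Noise Tolerance

For $t=0$ and fixed $s$ and $N$, the decoder tolerates noise of order $R^{-2s}$ with $2s+1$ measurements. In the setting of Remark 4, it tolerates noise of order $R^{-s}$ with $s+1$ measurements. No matrix and decoder improve either exponent.

**Proposition 2** (Optimal exponents)**.** *Let $t=0$ and let $\boldsymbol A\in\mathbb R^{m\times N}$ be arbitrary. There are constants $\kappa,C>0$, depending only on $\boldsymbol A$, such that the following holds for all sufficiently large $R$, all $\epsilon\ge CR^{-(m-1)}$ and every decoder.*

1) *If $m=2s+1$ and $N\ge2s$, then some signal and noise vector in (6) cause an $\ell_\infty$ error of at least $\kappa$.*
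2) *If $m=s+1$ and $\boldsymbol x$ is distributed as in Remark 4, then the signals for which some noise vector in (6) causes such an error have outer probability at least $1/4$.*

*Proof.* Let $\mathcal S$ be a set of $m-1$ columns, taken to be the signal support in the second case. We construct $\boldsymbol h$, supported on $\mathcal S$, such that

$$2\kappa\le\|\boldsymbol h\|_\infty\le R/m,\qquad\operatorname{dist}_\infty(\boldsymbol A\boldsymbol h,\mathbb Z^m)\le CR^{-(m-1)}.\tag{15}$$

If these columns are dependent, a null vector of norm one suffices. Otherwise, $m-1$ rows of $\boldsymbol A_{\mathcal S}$ form an invertible matrix $\boldsymbol G$. Denote the remaining row by $\boldsymbol a^T$.

Dirichlet's theorem [19] states that, for every real linear form in $m-1$ variables and every integer $Q\ge1$, some integer vector $\boldsymbol q$ with $0<\|\boldsymbol q\|_\infty\le Q$ brings the form within $Q^{-(m-1)}$ of an integer. Apply it to $\boldsymbol a^T\boldsymbol G^{-1}\boldsymbol q$ with

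$$Q=\big\lfloor R/(m\|\boldsymbol G^{-1}\|_{\infty\to\infty})\big\rfloor.$$

Then $\boldsymbol h_{\mathcal S}=\boldsymbol G^{-1}\boldsymbol q$ satisfies (15) with $2\kappa=1/\|\boldsymbol G\|_{\infty\to\infty}$ and a suitable $C$. There are finitely many sets $\mathcal S$, so the constants can be chosen independently of $\mathcal S$.

Two signals that differ by $\boldsymbol h$ can produce the same noisy measurements. The decoder then errs by at least $\kappa$ on one of them. In the first case, write $\boldsymbol h$ as a difference of two $s$-sparse vectors with disjoint supports.

In the second case, both $\boldsymbol x$ and $\boldsymbol x+\boldsymbol h$ lie in the cube with probability at least $(1-1/(2m))^s\ge1/2$. These points $\boldsymbol x$ are covered by the set of signals in question and one translate of it. That set therefore has outer probability at least $1/4$. $\square$

## VI. Conclusions

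A row-scaled Cauchy matrix and one lattice reduction recover every $s$-sparse vector from $2s+2t+1$ high-precision modulo measurements with $t$ gross errors, given an amplitude bound. This number is minimal when $N\ge 2s$. For $s+t<m\le2s+2t$, the same construction has an exceptional set of the smallest possible dimension as the noise tends to zero.

The decoder relies on the structure of (2), and we make no algorithmic claim for Gaussian matrices. Our bounds on noise tolerance and amplification involve factors at least exponential in $m$, which we have not optimized. The noise exponent is proved optimal only in the two cases of Proposition 2. Finding the best exponent attainable in polynomial time with gross errors, or with additional measurements, is a natural next question.

## References

[1] A. Bhandari, F. Krahmer, and R. Raskar, "On unlimited sampling and reconstruction," arXiv:1905.03901, 2019.

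[2] V. Shah and C. Hegde, "Signal reconstruction from modulo observations," in *Proc. IEEE GlobalSIP*, 2019.

[3] O. Musa, P. Jung, and N. Goertz, "Generalized approximate message passing for unlimited sampling of sparse signals," in *Proc. IEEE GlobalSIP*, 2018.

[4] D. Prasanna, C. Sriram, and C. R. Murthy, "On the identifiability of sparse vectors from modulo compressed sensing measurements," *IEEE Signal Process. Lett.*, vol. 28, 2021.

[5] Q. Zhang, J. Zhu, F. Qu, Z. Zhu, and D. W. Soh, "On the identifiability from modulo measurements under DFT sensing matrix," arXiv:2401.00194.

[6] P. Abdalla, D. Freeman, J. P. G. Ramos, and M. A. Taylor, "On sharp stable recovery from clipped and folded measurements," arXiv:2506.20054, 2025.

[7] G. Guo and X.-G. Xia, "Precoded modulo sampling," arXiv:2612.31731, 2026.

[8] M. J. Song, I. Zadik, and J. Bruna, "On the cryptographic hardness of learning single periodic neurons," in *Proc. NeurIPS*, 2021.

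[9] D. Gamarnik and I. Zadik, "High dimensional linear regression using lattice basis reduction," arXiv:1803.06716, 2018.

[10] A. Bhandari, "Unlimited sampling with sparse outliers: Experiments with impulsive and jump or reset noise," in *Proc. ICASSP*, 2022.

[11] G. Kabatiansky, C. Tavernier, and S. Vladuts, "On the doubly sparse compressed sensing problem," arXiv:1509.07145, 2015.

[12] D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk, "Distributed compressive sensing," arXiv:0901.3403, 2009.

[13] L. R. Welch and E. R. Berlekamp, "Error correction for algebraic block codes," U.S. Patent 4,633,470, 1986.

[14] O. Goldreich, D. Ron, and M. Sudan, "Chinese remaindering with errors," *IEEE Trans. Inf. Theory*, vol. 46, no. 4, 2000.

[15] A. K. Lenstra, H. W. Lenstra, Jr., and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, vol. 261, pp. 515–534, 1982.

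[16] R. M. Roth and P. O. Vontobel, "Coding for combined block-symbol error correction," *IEEE Trans. Inf. Theory*, vol. 60, no. 5, 2014.

[17] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, 2012.

[18] L. Fukshansky, D. Needell, and B. Sudakov, "An algebraic perspective on integer sparse recovery," *Appl. Math. Comput.*, vol. 340, pp. 31–42, 2019.

[19] W. M. Schmidt, *Diophantine Approximation*, Lecture Notes in Mathematics, vol. 785. Springer, 1980.
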